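# Tight Approximation Bounds for Cardinality-Constrained Robust Assortment Optimization with Cumulative Product Unavailability, Assuming FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust assortment problem of Mehrani and Sefair, a customer asks for a worst-case list of $\bar u$ unavailable products, and becomes more likely to leave as the list goes on. We determine how well the cardinality-constrained problem can be approximated. Suppose that there are $n$ products, that each leaving probability is at most $1/2$, and that an optimal assortment retains a fraction at least $2^{-\theta}$ of the customers, where $1\le\theta\le\bar u$. Put $\Phi=\theta\log(2\bar u/\theta)/\log n$. For every constant $c>0$, we obtain a fraction $2^{-c\Phi}$ of the optimal revenue in polynomial time. Unless FPT = W[1], no polynomial-time algorithm obtains $2^{-o(\Phi)}$ when $\bar u\theta=\omega(\log^2 n)$ and $\bar u\le n^{1-\Omega(1)}$. In that range, the best exponent without a retention assumption is therefore of order $\bar u/\log n$. If half of the customers are retained, there is a polynomial-time approximation scheme, but no efficient one unless FPT = W[1]. The lower bounds hold even when products differ only in how their leaving probabilities grow along the list.

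**Key words:** assortment planning; product unavailability; robust optimization; hardness of approximation; matching interdiction

## 1. Introduction

A retailer that drops a product risks losing the customer who came for it, and the risk grows with each further disappointment. Mehrani and Sefair (2020) model this *cumulative effect* by a list of $\bar u$ unavailable products, chosen by an adversary. After each product on the list, the customer may leave. A customer who stays to the end chooses from the assortment according to the multinomial logit (MNL) model. The retailer maximizes the MNL revenue times the worst-case probability of staying, which we call the *retention*.

For the cardinality-constrained problem, Mehrani and Sefair give an exact cutting-plane method, which solves a sequence of integer programs, and a greedy heuristic. Their experiments use $\bar u\le5$. The exact method slows down as $\bar u$ grows, while the heuristic stays close to optimal on their random instances. We ask how far any polynomial-time algorithm can improve on these methods in the worst case.

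The answer depends on the number of products, the list length and the retention of an optimal assortment. Theorem 1 gives matching upper and lower bounds in these three parameters. The table shows its two extreme cases and a companion result. All leaving probabilities are at most $1/2$, and each entry is a fraction of the optimal revenue.

| Instances | Achievable | Impossible unless FPT = W[1], already for $\bar u=\lfloor\sqrt n\rfloor$ |
|---|---|---|
| Any retention | $2^{-c\bar u/\log n}$ in polynomial time, for each fixed $c>0$ | $2^{-o(\bar u/\log n)}$ in polynomial time |
| Retention at least $1/2$ | $1-\varepsilon$ in time $(2\bar u)^{O(1/\varepsilon)}\cdot\mathrm{poly}$ | $1-\varepsilon$ in time $f(1/\varepsilon)\cdot\mathrm{poly}$ |
| Leaving probabilities not required to grow along the list | $2^{-\bar u}$ in polynomial time | $2^{-o(\bar u)}$ in polynomial time |

Comparing the first and last rows shows that the cumulative effect makes the problem easier, by a factor of order $\log n$ in the exponent.

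Both sides of Theorem 1 come from one observation. The cumulative effect makes the dual prices of the list positions nondecreasing, so they form a staircase. Staircases can be approximated from a small family, which gives the algorithm. They still have enough freedom to encode a clique, which gives the lower bound.

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Sections 4 and 5 prove its two halves. Section 6 examines the role of the cumulative effect and the existing heuristics, and Section 7 concludes.

## 2. Literature review

The problem combines a choice model with an interdiction problem. We discuss the two in turn.

### 2.1. Choice models

The closest work is Mehrani and Sefair (2020). We use their model and their observation that the adversary solves an assignment problem, which can be dualized. They prove no approximation guarantee or complexity lower bound for the constrained problem. We recall that the journal version (Mehrani and Sefair 2022) reports NP-hardness. We have not been able to consult that text, and we claim no novelty for NP-hardness itself.

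Without the unavailability effect, the cardinality-constrained problem is solvable in polynomial time (Rusmevichientong et al. 2010). Under general ranking-based models, Aouad et al. (2018) prove hardness of approximation within $n^{1-\varepsilon}$. Their instances specify a distribution over lists, whereas here a single list is chosen after the assortment. Rusmevichientong and Topaloglu (2012) and Sturt (2021) study other forms of robustness: to unknown MNL parameters and to unknown ranking distributions, respectively.

### 2.2. Solution methods and lower bounds

Offering a product deletes a vertex from the adversary's bipartite graph, so maximizing retention is a form of matching interdiction. For edge deletions, Zenklusen (2010) proves NP-hardness, Guo and Shrestha (2014) study parameterized complexity, and Dinitz and Gupta (2013) give a constant-factor approximation. In our problem the weights are monotone along one side of the graph, and the matching value enters the revenue as an exponent.

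We use several known ideas:

- The geometric grids in Lemma 2 follow Birgé's (1987) approximation of monotone densities.
- Lemma 3 is a standard construction of the designs of Nisan and Wigderson (1994).
- Treating edges as sets whose union should be small is the usual link between dense subgraphs and minimum union problems (see Chlamtáč et al. 2017).
- Excluding efficient approximation schemes through W[1]-hardness goes back to Cesati and Trevisan (1997).
- Encoding a vertex by $O(\log n)$ bits is a familiar source of lower bounds under FPT ≠ W[1]. See Molter (2026) and Kundu et al. (2026) for recent work on such bounds.

No result below uses the Exponential Time Hypothesis, whose refutation is discussed by the MIT Hardness Group (2026).

Our main contribution is a gap reduction that respects the cumulative effect and works at every level of retention. The second contribution is an algorithm that matches it. We know of no earlier nontrivial approximation guarantee or matching lower bound for this problem.

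## 3. Bi-level assortment optimization

Logarithms are to base 2, algorithms are deterministic, and input numbers are rational. Product $i\in[n]=\{1,\dots,n\}$ has revenue $r_i\ge0$ and preference weight $\nu_i>0$. The MNL revenue of an assortment $S$ is

$$R(S)=\frac{\sum_{i\in S}\nu_ir_i}{1+\sum_{i\in S}\nu_i}.$$

A customer who finds product $i$ unavailable in position $k\in[\bar u]$ leaves with probability $\eta_{ik}p_i^0\in[0,1)$. The cumulative effect is the condition

$$1=\eta_{i1}\le\eta_{i2}\le\dots\le\eta_{i\bar u}.\tag{1}$$

Write $s_{ik}=1-\eta_{ik}p_i^0$. An assortment is feasible if $|S|\le\bar c$. As in Mehrani and Sefair (2020), we assume $n-\bar c>\bar u$. A *list* for $S$ is a sequence $\tau$ of $\bar u$ distinct products outside $S$. The retention, the objective and the optimal value are

$$\pi(S)=\min_{\tau}\prod_{k=1}^{\bar u}s_{\tau_kk},\qquad z(S)=\pi(S)R(S),\qquad z^*=\max_{|S|\le\bar c}z(S).$$

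An algorithm has *guarantee* $\rho$ if it returns a feasible $S$ with $z(S)\ge\rho z^*$.

Call an instance *moderate* if every leaving probability is at most $1/2$. For an integer $1\le\theta\le\bar u$, let $\mathcal C(n,\bar u,\theta)$ be the class of moderate instances in which some optimal assortment has retention at least $2^{-\theta}$. Every moderate instance belongs to $\mathcal C(n,\bar u,\bar u)$. Define

$$\Phi=\frac{\theta\log(2\bar u/\theta)}{\log n}.$$

The hypothesis FPT ≠ W[1] says that no algorithm decides whether an $N$-vertex graph has a $\kappa$-clique in time $f(\kappa)N^{O(1)}$ with $f$ computable (Downey and Fellows 1995). A *growth function* is a computable, nondecreasing and unbounded map $h$ on the positive integers. The symbols $o(\cdot)$ and $\omega(\cdot)$ in our summaries refer to such functions.

**Theorem 1.**

*(a) For every constant $c>0$, there is a polynomial-time algorithm with guarantee $2^{-c\Phi}$ on every class $\mathcal C(n,\bar u,\theta)$. It does not need to know $\theta$.*

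*(b) Fix $\gamma>0$ and a growth function $h$. Let $\bar u=\bar u(n)$ and $\theta=\theta(n)$ be integers, computable in time $n^{O(1)}$, such that for all large $n$,*

$$1\le\theta\le\bar u\le n^{1-\gamma}\qquad\text{and}\qquad\bar u\theta\ge h(n)\log^2n.$$

*Unless FPT = W[1], no polynomial-time algorithm has guarantee $2^{-\Phi/h(n)}$ on $\mathcal C(n,\bar u,\theta)$ for all large $n$. This holds even if $r_i=\nu_i=1$ for all $i$, all $p_i^0$ are equal, and every feasible assortment has retention at least $2^{-\theta}$.*

We will repeatedly use

$$2^{-2x}\le1-x\le2^{-x}\qquad(0\le x\le1/2).\tag{2}$$

## 4. Solution approach

This section proves Theorem 1(a). We round the adversary's problem, show that it has monotone dual prices, and enumerate approximations to those prices.

### 4.1. Monotone dual prices

Fix an integer $L\ge1$, and put $M=4\bar uL$ and $\sigma=1-1/M$. Let $w_{ik}$ be the least nonnegative integer with $\sigma^{w_{ik}}\le s_{ik}$. These weights are polynomially bounded in $L$ and the input length. By (1), they are nondecreasing in $k$. In a moderate instance they are at most $M$, because $\sigma^M\le1/2$.

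Let $V(S)$ be the maximum of $\sum_kw_{\tau_kk}$ over the lists for $S$. Since $\sigma^{w_{ik}}\le s_{ik}\le\sigma^{w_{ik}-1}$,

$$\sigma^{V(S)}\le\pi(S)\le\sigma^{V(S)-\bar u}.\tag{3}$$

For $\alpha\in\mathbb Z_+^{\bar u}$, write

$$|\alpha|=\sum_k\alpha_k,\qquad\beta_i(\alpha)=\max\Big\{0,\ \max_k(w_{ik}-\alpha_k)\Big\}.$$

**Lemma 1.** *For every feasible $S$ and every $\alpha\in\mathbb Z_+^{\bar u}$,*

$$V(S)\le|\alpha|+\sum_{i\notin S}\beta_i(\alpha).$$

*Equality holds for some nondecreasing $\alpha$ whose entries are at most $\max_{i,k}w_{ik}$.*

*Proof.* The weights are nonnegative, and more than $\bar u$ products lie outside $S$. Hence $V(S)$ is the maximum weight of a matching between these products and the positions. By bipartite matching duality, $V(S)$ is the minimum of $|\alpha|+\sum_{i\notin S}\beta_i$ over nonnegative integers satisfying $\alpha_k+\beta_i\ge w_{ik}$ for all $i\notin S$ and all $k$. This gives the inequality.

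Take an optimal pair $(\alpha,\beta)$ and set

$$\alpha'_k=\max\Big\{0,\ \max_{i\notin S}(w_{ik}-\beta_i)\Big\}.$$

Then $\alpha'\le\alpha$ and $(\alpha',\beta)$ is feasible, so $\beta_i(\alpha')\le\beta_i$ for $i\notin S$. Thus $\alpha'$ attains equality. It is a maximum of nondecreasing sequences, and it satisfies the stated bound. □

The next lemma covers all such price vectors by a small family.

**Lemma 2.** *Let $A,H,K$ be positive integers. There is a family $\mathcal A\subseteq\{0,\dots,H\}^{\bar u}$ of at most $4(1+\bar uH/A)^{2K}$ vectors with the following property. For every nondecreasing $\alpha\in\{0,\dots,H\}^{\bar u}$ with $|\alpha|\le A$, some $\alpha'\in\mathcal A$ satisfies*

$$\alpha'\ge\alpha\qquad\text{and}\qquad|\alpha'|\le|\alpha|+6A/K.$$

*The family can be listed in time polynomial in this size bound and in $\bar u,A,H,K$.*

*Proof.* For a positive integer $X$ and a rational $x_0>0$, define a grid $G(X,x_0)$ by $g_0=0$ and

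$$g_{j+1}=\min\{X,\ g_j+1+\lfloor(g_j+x_0)/K\rfloor\},$$

stopping at $X$. Every step except possibly the last multiplies $g_j+x_0$ by at least $1+1/K$. There are therefore at most $1+K\log(1+X/x_0)$ steps. Rounding an integer $x\in[0,X]$ up to the grid increases it by at most $(x+x_0)/K$.

Use $G(H,A/\bar u)$ for heights and $G(\bar u,A/H)$ for widths. Each has at most $p=1+K\log(1+\bar uH/A)$ steps. Let $\mathcal A$ consist of the nondecreasing vectors such that

- every entry lies in the height grid, and
- for each $y\in[H]$, the number of entries that are at least $y$ lies in the width grid.

These vectors correspond to monotone lattice paths in the product of the two grids. There are at most $2^{2p}$ of them, and they are easy to list.

Given $\alpha$, round its entries up to the height grid to obtain $\alpha''$. The sum increases by at most $(A+\bar u\cdot A/\bar u)/K=2A/K$, so $|\alpha''|\le3A$.

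For $y\in[H]$, let $x_y$ count the entries of $\alpha''$ that are at least $y$. Then $\sum_yx_y=|\alpha''|$. Round each $x_y$ up to $x'_y$ in the width grid. The sum increases by at most $(3A+H\cdot A/H)/K=4A/K$.

Let $\alpha'$ be the nondecreasing vector in $\{0,\dots,H\}^{\bar u}$ with exactly $x'_y$ entries at least $y$, for each $y$. Then $\alpha'\ge\alpha''$ and $|\alpha'|\le|\alpha|+6A/K$. On each interval $(g_j,g_{j+1}]$ of the height grid, $x_y$ is constant, and hence so is $x'_y$. The entries of $\alpha'$ therefore lie in the height grid, and $\alpha'\in\mathcal A$. □

### 4.2. Approximation scheme

With the prices fixed, what remains is an MNL problem with one additional budget constraint.

> **Algorithm 1.** Input: an instance and integers $\theta,L\ge1$.
>
> 1. Compute $M$, $\sigma$ and $w$. Set $A=2\theta M$ and $K=48L$. Set $H=M$ if the instance is moderate, and $H=A$ otherwise.
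> 2. For each $\alpha\in\mathcal A$ and each $B\in\{0,\dots,A\}$, maximize $R(S)$ subject to $|S|\le\bar c$ and $\sum_{i\notin S}\beta_i(\alpha)\le B$. If this problem is feasible, give its solution the score $\sigma^{|\alpha|+B}R(S)$.
> 3. Return an assortment of highest score, or the empty assortment with score 0 if there is none.

**Proposition 1.** *Algorithm 1 returns a feasible $S$ whose score is at most $z(S)$. This score is at least $2^{-\theta/L}z(S^\circ)$ for every feasible $S^\circ$ with $\pi(S^\circ)\ge2^{-\theta}$. The running time is $(2\bar u)^{O(L)}$ times a polynomial in $\theta$ and the input length. For moderate instances with $\theta\le\bar u$, the first factor improves to $(2\bar u/\theta)^{O(L)}$.*

*Proof.* By Lemma 1 and (3), no score exceeds the objective value of its assortment.

Now let $\pi(S^\circ)\ge2^{-\theta}$. Since $2^{-\theta}\ge\sigma^{\theta M}$, (3) gives $V(S^\circ)\le\theta M+\bar u\le A$. Lemma 1 provides nondecreasing optimal prices $\alpha^\circ$ for $S^\circ$, with $|\alpha^\circ|\le A$ and entries at most $H$. Take $\alpha'\ge\alpha^\circ$ from Lemma 2, and put $B=\sum_{i\notin S^\circ}\beta_i(\alpha')$.

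Raising prices does not increase any $\beta_i$. Hence $B\le A$ and $|\alpha'|+B\le V(S^\circ)+6A/K$. By (3) and (2), the pair $(\alpha',B)$ yields a score of at least

$$\sigma^{V(S^\circ)+6A/K}R(S^\circ)\ \ge\ \sigma^{\bar u+6A/K}z(S^\circ)\ \ge\ 2^{-1/(2L)-\theta/(2L)}z(S^\circ)\ \ge\ 2^{-\theta/L}z(S^\circ).$$

It remains to implement Step 2. The inequality $R(S)\ge\lambda$ is equivalent to $\sum_{i\in S}\nu_i(r_i-\lambda)\ge\lambda$. For fixed $\lambda$, a dynamic program maximizes this sum under both constraints. Its state consists of the product index, the number of products offered and the budget used, so it takes $O(n^2(B+1))$ operations. The values $R(S)$ are fractions of polynomial bit length. Polynomially many bisection steps on $\lambda$ therefore find an exact maximizer.

Finally, $|\mathcal A|\le4(1+\bar u)^{96L}$ in general, and $|\mathcal A|\le4(1+\bar u/(2\theta))^{96L}$ for moderate instances. □

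*Proof of Theorem 1(a).* Run Algorithm 1 for each $\theta\in[\bar u]$, with

$$L=\left\lceil\frac{\log n}{c\log(2\bar u/\theta)}\right\rceil,$$

and keep the highest score. Then $\theta/L\le c\Phi$ and $(2\bar u/\theta)^L\le2\bar u\,n^{1/c}$. Apply Proposition 1 with an optimal $S^\circ$. □

## 5. Lower bounds

This section proves Theorem 1(b) through the following reduction. Given a graph $\Gamma$ with $N$ vertices, an integer $2\le\kappa\le N$ and a number of products $n$, put

$$a=3\kappa(\kappa+1),\qquad\ell=\lceil\log n\rceil,\qquad t=a\ell,\qquad d=a^2\ell.$$

**Proposition 2.** *Let the integers $1\le\theta\le\bar u$ satisfy*

$$n\ge N^2d\,\bar u\qquad\text{and}\qquad\bar u\theta\ge64d^2.\tag{4}$$

*In time $n^{O(1)}$, one can construct a moderate instance with $n$ products and list length $\bar u$, and rationals $\zeta_0,\zeta_1>0$, with the following properties.*

1. *All products have $r_i=\nu_i=1$ and $p_i^0=\theta/(4\bar u)$. Every feasible $S$ has $\pi(S)\ge2^{-\theta}$, and $z(S)$ is computable in polynomial time.*
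2. *If $\Gamma$ has a $\kappa$-clique, then $z^*\ge\zeta_1$. Otherwise, $z^*\le\zeta_0$.*
3. *The thresholds satisfy $\zeta_0/\zeta_1\le2^{-\Phi/(10\kappa)^6}$.*

Any algorithm with guarantee larger than $2^{-\Phi/(10\kappa)^6}$ therefore decides whether $\Gamma$ has a $\kappa$-clique: it suffices to test whether its output has $z(S)>\zeta_0$. We build the instance in two steps.

### 5.1. Product types

Each product receives a *type*, which is a subset of $[d]$. It is essential that $d$ grows only like $\log n$ for fixed $\kappa$.

**Lemma 3.** *In time $n^{O(1)}$, one can assign to each vertex $v$ a set $C_v\subseteq[d]$ of size $t$, so that $|C_u\cap C_v|\le3\ell$ whenever $u\ne v$.*

*Proof.* Identify $[d]$ with $[t]\times[a]$, and a word in $[a]^t$ with its graph. Two such sets intersect in the coordinates where the words agree.

Choose the words one at a time. For a uniformly random new word $C$, the expectation of $\sum_u2^{|C\cap C_u|}$ over the earlier words is at most

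$$N(1+1/a)^{a\ell}\le2^\ell e^\ell<2^{3\ell}.$$

The conditional expectation given any prefix of $C$ is an explicit sum of products. Fix the letters successively so that it never increases. The resulting word meets every earlier one in fewer than $3\ell$ elements. □

Put $Q=d\bar u$ and $m=\binom\kappa2$. For each edge $uv$ of $\Gamma$, create $Q$ products of type $C_u\cup C_v$. Bring the total to $n$ by adding products of type $[d]$, which is possible by (4). Denote the type of product $i$ by $T_i$, and set

$$\bar c=n-mQ.$$

Then $\bar c\ge1$ and $n-\bar c>\bar u$.

**Lemma 4.** *If $\Gamma$ has a $\kappa$-clique, some $S$ with $|S|=\bar c$ satisfies $\big|\bigcup_{i\notin S}T_i\big|\le\kappa t$. If it has none, then for every feasible $S$, the set*

$$X(S)=\{j\in[d]:\ j\in T_i\text{ for at least }\bar u\text{ products }i\notin S\}$$

*has at least $(\kappa+\tfrac12)t$ elements.*

*Proof.* For the first claim, leave out exactly the products created for the $m$ edges of the clique.

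For the second, at least $mQ$ products lie outside $S$. Fewer than $d\bar u=Q$ of them have a type containing an element outside $X(S)$. So more than $(m-1)Q$ of them have types contained in $X(S)$.

If one of these types is $[d]$, then $|X(S)|=at\ge(\kappa+\frac12)t$. Otherwise, these products come from at least $m$ distinct edges. As there is no $\kappa$-clique, those edges have at least $\kappa+1$ endpoints. By Lemma 3,

$$|X(S)|\ge(\kappa+1)t-\binom{\kappa+1}{2}3\ell=(\kappa+\tfrac12)t.\qquad\square$$

### 5.2. Leaving probabilities

We now give each element of $[d]$ a block of consecutive positions. The leaving probability climbs by one step per block. A product takes that step one block early if the block belongs to its type, which preserves (1). Early blocks are long and have low steps, while late blocks are short and have high steps, so that every block matters equally.

*Proof of Proposition 2.* Set

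$$J=\max\left\{1,\left\lfloor\tfrac12\log(2\bar u/\theta)\right\rfloor\right\},\qquad D=\lceil d/J\rceil,\qquad b=\left\lceil\frac{\theta}{8JD}\right\rceil.$$

Since $J\le\ell\le d$, these definitions give

$$d\le JD\le2d,\qquad\frac\theta8\le JDb\le\frac\theta8+2d,\qquad\tfrac14\log\frac{2\bar u}{\theta}\le J,\qquad2^J\le2\sqrt{\bar u/\theta}.\tag{5}$$

*Blocks.* For each scale $q=0,\dots,J-1$, create $D$ blocks of length $b2^{J-1-q}$ and step $2^q$. Number the blocks $1,\dots,JD$ in order of increasing scale, and let $\delta_j$ be the step of block $j$. For every block, length times step equals

$$\Delta=b2^{J-1}.$$

By (5) and (4), the total length is less than

$$JDb\,2^J\le\frac{\sqrt{\bar u\theta}}4+4d\sqrt{\bar u/\theta}\le\frac{3\bar u}4.$$

Place the blocks in order at the end of the list. Position 1 then precedes all of them.

*Probabilities.* Define the *level* $e_{ik}$ to be 0 if position $k$ precedes all blocks, and

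$$e_{ik}=\sum_{j'<j}\delta_{j'}+\delta_j\mathbf 1[j\in T_i]\qquad\text{if }k\text{ lies in block }j.$$

Each product's level is nondecreasing in $k$. Put

$$p=\frac\theta{4\bar u},\qquad x=\frac\theta{32JD^2b\,2^J},\qquad\xi=1-x.$$

Set $r_i=\nu_i=1$, $p_i^0=p$, $s_{ik}=(1-p)\xi^{e_{ik}}$ and $\eta_{ik}=(1-s_{ik})/p$. Condition (1) holds, and all numbers have $n^{O(1)}$ bits.

*Property 1.* A level at scale $q$ is less than $D2^{q+1}\le D2^J$. By (5),

$$xD2^J=\frac{\theta}{32JDb}\le\frac14.$$

Bernoulli's inequality gives $\xi^{e_{ik}}\ge3/4$. Since $p\le1/4$, we get $s_{ik}\ge9/16$, so the instance is moderate.

The total level $\sum_ke_{\tau_kk}$ of any list is at most

$$\sum_{q=0}^{J-1}D\cdot b2^{J-1-q}\cdot D2^{q+1}=JD^2b\,2^J=\frac\theta{32x}.$$

By (2), every feasible $S$ has

$$\pi(S)\ge(1-p)^{\bar u}\,\xi^{\theta/(32x)}\ge2^{-\theta/2-\theta/16}\ge2^{-\theta}.$$

The worst list maximizes the total level. Thus $z(S)$ is found by solving an assignment problem with integer weights.

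*Property 2.* Let $\Lambda$ be the total level with the indicator terms omitted. It does not depend on the list. Define

$$\zeta_1=\frac{\bar c}{1+\bar c}(1-p)^{\bar u}\,\xi^{\Lambda+\kappa t\Delta},\qquad\zeta_0=\xi^{t\Delta/2}\zeta_1.$$

Both are rational, because $t$ is even.

If $\Gamma$ has a $\kappa$-clique, take the assortment from Lemma 4. A list for it can collect indicator terms in at most $\kappa t$ blocks, and each block contributes at most $\Delta$. Hence $z(S)\ge\zeta_1$.

Otherwise, let $S$ be any feasible assortment. For each $j\in X(S)$, fill every position of block $j$ with an unused product $i\notin S$ such that $j\in T_i$. There are at least $\bar u$ such products and fewer than $\bar u$ have been used, so this is always possible. Fill the other positions with any unused products outside $S$. By Lemma 4, the total level is at least $\Lambda+(\kappa+\frac12)t\Delta$. Since $R(S)\le\bar c/(1+\bar c)$, we obtain $z(S)\le\zeta_0$.

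*Property 3.* By (2), (5) and $\ell\le2\log n$,

$$\log\frac{\zeta_1}{\zeta_0}\ \ge\ \frac{xt\Delta}2\ =\ \frac{\theta Jt}{128(JD)^2}\ \ge\ \frac{\theta Jt}{512d^2}\ =\ \frac{\theta J}{512a^3\ell}\ \ge\ \frac{\Phi}{4096a^3}.$$

Finally, $a\le6\kappa^2$ gives $4096a^3\le(10\kappa)^6$. □

*Proof of Theorem 1(b).* Suppose that such an algorithm exists. We may take $\gamma$ rational. Given $\kappa$, compute $n_0(\kappa)$ so that every $n\ge n_0(\kappa)$ is large enough for the hypotheses and satisfies

$$h(n)>\max\{(10\kappa)^6,\ 256a^4\},\qquad n^{\gamma/2}\ge2a^2\log n.$$

Given a graph with $N\ge\kappa$ vertices, take $n=\max\{N^{\lceil4/\gamma\rceil},n_0(\kappa)\}$. Since $d\le2a^2\log n$,

$$N^2d\,\bar u\le n^{\gamma/2}n^{\gamma/2}n^{1-\gamma}=n,\qquad\bar u\theta\ge256a^4\log^2n\ge64d^2.$$

So (4) holds. The guarantee $2^{-\Phi/h(n)}$ exceeds $2^{-\Phi/(10\kappa)^6}$. By Proposition 2, we can decide whether the graph has a $\kappa$-clique in time $n^{O(1)}\le f(\kappa)N^{O(1)}$, with $f$ computable. □

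### 5.3. Consequences for approximation schemes

A polynomial-time approximation scheme (PTAS) has guarantee $1-\varepsilon$ and runs in polynomial time for each fixed $\varepsilon>0$. It is *efficient* if it runs in time $f(1/\varepsilon)$ times a fixed polynomial, with $f$ computable. Our first corollary locates the point at which approximation schemes cease to exist.

**Corollary 1.** *Let the integers $1\le\theta(n)\le\bar u(n)\le n^{1-\gamma}$ be computable in time $n^{O(1)}$, with $\gamma>0$ fixed. If $\Phi=O(1)$, the classes $\mathcal C(n,\bar u,\theta)$ admit a PTAS. If $\Phi\ge h(n)$ for a growth function $h$ and all large $n$, they admit no positive constant guarantee in polynomial time unless FPT = W[1].*

*Proof.* The first claim follows from Theorem 1(a) with small $c$. For the second, $\log(2y)\le2\sqrt y$ for $y\ge1$, so $\Phi\le2\sqrt{\bar u\theta}/\log n$. Hence $\bar u\theta\ge h(n)^2\log^2n/4$. Apply Theorem 1(b) with the growth function $\lfloor\sqrt h\rfloor$, and note that $\Phi/\lfloor\sqrt{h(n)}\rfloor\to\infty$. □

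Taking $\theta=\bar u$ shows that, for moderate instances with no retention assumption, the dividing line is $\bar u=\Theta(\log n)$. The next corollary treats the opposite case, in which many customers stay.

**Corollary 2.** *Instances in which some optimal assortment has retention at least $1/2$ admit a PTAS with running time $(2\bar u)^{O(1/\varepsilon)}$ times a polynomial. They admit no efficient PTAS unless FPT = W[1], even if the instance is moderate and every feasible assortment has retention at least $1/2$.*

*Proof.* For the scheme, use Proposition 1 with $\theta=1$ and $L=\lceil1/\varepsilon\rceil$.

For the lower bound, take $\theta=1$ and $\bar u=\lfloor\sqrt n\rfloor$, so that $\Phi\ge1/2$. Condition (4) holds for $n=\max\{N^8,n_0(\kappa)\}$, with a suitable computable $n_0$. Put $\varepsilon=1/(10(10\kappa)^6)$. Then $1-\varepsilon>2^{-\Phi/(10\kappa)^6}$, so an efficient PTAS would decide the clique problem in time $f(\kappa)N^{O(1)}$. □

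Because the loss in Proposition 2 is polynomial in $\kappa$, the reduction also works under other hypotheses. The Satisfiability Hypothesis (SH) of Stearns and Hunt (1990) is equivalent to the following statement: for every $\delta>0$, 3SAT with $n'$ variables and $m'$ clauses has no $2^{O((n'+m')^{1-\delta})}$-time algorithm (MIT Hardness Group 2026, Lemma 2.1).

**Corollary 3.** *Fix $0<\varepsilon<1$, and consider instances with $r_i=\nu_i=1$, $p_i^0=1/4$ and $1\le\eta_{ik}\le2$.*

*(a) Unless P = NP, no polynomial-time algorithm has guarantee $2^{-n^{1-\varepsilon}}$.*

*(b) Under SH, no polynomial-time algorithm has guarantee $2^{-\bar u/(\log n)^{1+\varepsilon}}$, even for $\bar u=\lfloor\sqrt n\rfloor$.*

*Proof.* We may take $\varepsilon$ rational. Use Proposition 2 with $\theta=\bar u$. Then $\Phi=\bar u/\log n$ and $p_i^0=1/4$, and moderation gives $\eta_{ik}\le2$.

(a) Take $n=N^C$ and $\bar u=\lceil n^{1-\varepsilon/2}\rceil$, for a large constant $C$. Since $\kappa\le N$, condition (4) holds and $\Phi/(10\kappa)^6>n^{1-\varepsilon}$. The reduction takes time polynomial in $N$.

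(b) Put $\delta=\varepsilon/14$. Split the $m'$ clauses of a formula evenly into $\kappa=\lceil(m')^\delta\rceil$ groups. For each group, create a vertex for every assignment to its variables that satisfies it. Join consistent assignments from different groups. The graph has $N\le\kappa8^{\lceil m'/\kappa\rceil}$ vertices, and it has a $\kappa$-clique exactly when the formula is satisfiable.

Choose $n\ge N^8$ with $\log n=\Theta((m')^{1-\delta})$, and put $\bar u=\lfloor\sqrt n\rfloor$. For large $m'$, condition (4) holds because $d$ is polylogarithmic in $n$. Moreover,

$$(10\kappa)^6=O\big((m')^{6\delta}\big)=o\big((\log n)^\varepsilon\big).$$

The algorithm would thus decide satisfiability in time $2^{O((m')^{1-\delta})}$, contrary to SH. □

The space-constrained and multi-category extensions of Mehrani and Sefair (2020) contain our problem as a special case, so these lower bounds apply to them too.

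## 6. Assortment analysis

A retailer can always ignore unavailability and offer a feasible assortment that maximizes $R$. This takes polynomial time (Rusmevichientong et al. 2010). On moderate instances it has guarantee $2^{-\bar u}$, because every retention lies between $2^{-\bar u}$ and 1. Without the cumulative effect, the order of this exponent cannot be improved.

**Proposition 3.** *Drop the monotonicity in (1), keeping $\eta_{i1}=1$. Unless FPT = W[1], no polynomial-time algorithm has guarantee $2^{-\bar u/h(n)}$ for a growth function $h$. This holds even for $\bar u=\lfloor\sqrt n\rfloor$, $r_i=\nu_i=1$, $p_i^0=1/4$ and $\eta_{ik}\in\{1,2\}$.*

*Proof.* Take $n=\max\{N^8,n_0(\kappa)\}$, with $n_0$ computable and large enough that $n\ge N^2d\bar u$, $\bar u>d$ and $h(n)>8a$. Use the products and capacity of Section 5.1.

After position 1, place $d$ blocks of length $b=\lfloor(\bar u-1)/d\rfloor\ge\bar u/(2d)$. Set $\eta_{ik}=2$ if $k$ lies in a block $j\in T_i$, and $\eta_{ik}=1$ otherwise. Each position of a list with $\eta_{ik}=2$ multiplies the probability of staying by $2/3$, relative to $\eta_{ik}=1$.

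If there is a $\kappa$-clique, Lemma 4 gives an assortment of size $\bar c$ whose lists have at most $\kappa tb$ such positions. If there is none, filling the blocks as in Proposition 2 gives every feasible assortment a list with at least $(\kappa+\frac12)tb$ of them. The ratio between the resulting thresholds is

$$(2/3)^{tb/2}\le(2/3)^{\bar u/(4a)}\le2^{-\bar u/(8a)}<2^{-\bar u/h(n)}.$$

The algorithm would therefore decide the clique problem in time $f(\kappa)N^{O(1)}$. □

The greedy heuristic of Mehrani and Sefair (2020) starts from each single product, repeatedly adds the product that most improves $z$, and returns the best assortment found. The following example shows that it can lose a factor exponential in $\bar u$, even where Corollary 2 gives a PTAS.

**Example 1.** Let $r_i=1$, $\eta_{ik}=1$ and $\bar c=\bar u+2$. There are $\bar u+2$ *fragile* products with $\nu_i=1$ and $p_i^0=1/2$, and $\bar u+3$ *safe* products with $\nu_i=2$ and $p_i^0=0$. Offering all the fragile products gives retention 1 and revenue at least $3/4$. This is optimal, since omitting any of them reduces retention to at most $1/2$.

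An assortment with at most two fragile products has retention $2^{-\bar u}$. From an assortment with at most one, the heuristic therefore strictly prefers to add a safe product. It never holds more than one fragile product, and it earns less than $2^{-\bar u}$. The assortment that maximizes $R$ contains only safe products and also earns less than $2^{-\bar u}$.

## 7. Conclusions

For moderate instances in the range of Theorem 1, and assuming FPT ≠ W[1], the approximability of the cardinality-constrained problem is governed by the single quantity $\theta\log(2\bar u/\theta)/\log n$. The difficulty lies in the unavailability effect alone, since the MNL revenue in our hard instances depends only on the size of the assortment.

For a retailer, this separates two situations. If the best assortment keeps a fixed share of the customers, near-optimal revenue is attainable in polynomial time however long the lists are, although greedy selection may miss it. If it may lose almost all of them and the lists are much longer than $\log n$, even a constant fraction of the optimum is out of reach in the worst case.

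These are worst-case statements. We have not optimized the constants in Algorithm 1 and do not propose it as a practical replacement for the existing methods. Our lower bounds also leave open two cases: lists of length $n^{1-o(1)}$, and the particular one-parameter family of $\eta$-values used in the experiments of Mehrani and Sefair.
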